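# The speed-up of the orthogonal super greedy algorithm on smooth dictionaries is a Carleman sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthogonal super greedy algorithm (OSGA) selects $s$ atoms per iteration. Its known speed-up guarantees require nearly orthogonal atoms. We determine the speed-up at the opposite extreme, for densely spaced translates of a smooth function $g$ with centres in $[0,L]$. Under mild regularity assumptions, the worst-case number of iterations needed for accuracy $e^{-m}\le L^{-2}$ has the exact order
$$1+L\Big/\sum_{j=m+1}^{m+s}\frac{\|g^{(j-1)}\|_2}{\|g^{(j)}\|_2}.$$
Thus step-sizes up to $m$ give the full $s$-fold speed-up, although the coherence is arbitrarily close to one. The speed-up saturates below order $L$ iterations' worth of gain exactly when the Carleman series converges, in the sense that order $L$ iterations then remain necessary for every $s$. For the Gaussian we find a square-root law and a cut-off in the error, and we show that the law fails in every dimension $d\ge2$. We also derive a generalization bound for Gaussian dictionaries.

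## 1. Introduction

The orthogonal greedy algorithm (OGA) builds an approximation one atom at a time, at the cost of one scan of the dictionary and one projection per atom [2,5]. Liu and Temlyakov [10] proposed to take the $s$ best atoms at each scan. The resulting algorithm, OSGA, matches the rate of OGA with $s$ times fewer iterations if the coherence of the dictionary is $O(1/s)$. Fang, Lin and Xu [6] carried this result beyond the convex hull of the dictionary and into supervised learning.

The experiments in [6] go beyond that theory. One of their dictionaries consists of 500 closely spaced Gaussians, so the atoms chosen together are almost identical. Nevertheless, for their smooth target, raising $s$ from 1 to 10 lowers the mean number of iterations from about 25 to about 4.4, with a moderate loss of accuracy [6, Table 1]. They ask what property should replace incoherence, and how $s$ should be chosen. This suggests a quantitative question: *what is a block of $s$ almost identical atoms worth?*

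Later analyses of OSGA keep incoherence [14] or assume restricted isometry [15]. For smooth dictionaries, the fast rates of Li and Siegel [9] and of Wenzel, Santin and Haasdonk [16] concern one atom per iteration. Reich, Urban and Vorloeper [13] study batches in reduced basis methods, where they treat near linear dependence as a defect and filter the batch. We know of no earlier determination of the speed-up of OSGA on a smooth dictionary.

Our starting point is that $s$ neighbouring translates of $g$ nearly span $g,g',\dots,g^{(s-1)}$. A residual orthogonal to them has a correlation function with a zero of order $s$. The value of the block is the distance over which this zero forces smallness, which is a question of quasi-analyticity.

For approximation, we prove matching upper and lower bounds on the number of iterations for every step-size. The upper bound uses Bang's theorem on zeros of smooth functions [1,12]. The lower bound uses the classical construction of cut-off functions by repeated convolution [8, §1.3], together with the nonnegative test functions of quadrature theory. The Gaussian scale $\sqrt s$ has a precedent in multiple sampling in the Fock space [4].

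For learning, the upper bound applies to empirical norms. It gives an oracle inequality for Gaussian dictionaries of the type used in [6].

Section 2 fixes notation. Section 3 states the results and Section 4 gives examples. Section 5 contains the proofs, and Section 6 discusses their scope.

## 2. Greedy-type algorithms and smooth dictionaries

Let $H$ be a real Hilbert space and let $\{g_t:t\in T\}$ be a finite family of at least $s$ unit vectors. Given $f\in H$, OSGA sets $r_0=f$ and repeats the following for $k\ge1$.

1) Choose $S_k\subset T$ with $\#S_k=s$ such that $|\langle r_{k-1},g_t\rangle|\ge|\langle r_{k-1},g_{t'}\rangle|$ for all $t\in S_k$ and $t'\in T\setminus S_k$.

2) Put $V_k=\operatorname{span}\{g_t:t\in S_1\cup\dots\cup S_k\}$ and $r_k=f-P_{V_k}f$.

Ties are broken arbitrarily. Let $A_1(T)$ be the convex hull of the $\pm g_t$. Let $E_k^s(T)$ be the supremum of $\|r_k\|$ over all $f\in A_1(T)$ and all runs, and define
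$$K_s(m,T)=\min\{k\ge1:E^s_k(T)\le e^{-m}\}.$$
Each block contains a best atom, so the argument of [5] gives
$$E_k^s(T)\le k^{-1/2}.\tag{2.1}$$

Our atoms lie on a curve $\{g_t:0\le t\le L\}$. We call $T\subset[0,L]$ *$\delta$-dense* if it meets every closed subinterval of length $\delta$. In $[0,L]^d$ we use cubes of side $\delta$. The space $\mathcal L_1$ consists of the elements $h=\int_{[0,L]}g_t\,d\nu(t)$, and $\|h\|_{\mathcal L_1}$ is the infimum of the total variation $|\nu|$.

A sequence $1\le a_1\le a_2\le\cdots$ is *admissible* if $a_{2j}\le Da_j$ for all $j$ and some $D\ge2$. Put $M_0=1$, $M_j=a_1\cdots a_j$, and
$$\Lambda(m,s)=\sum_{j=m+1}^{m+s}\frac1{a_j}.$$
With $\beta=\log_2D$, iteration of the doubling condition gives, for $1\le q\le m$,
$$a_m\le D(m/q)^\beta a_q,\qquad \Lambda(q,s)\le D(m/q)^\beta\Lambda(m,s).\tag{2.2}$$

Finally, let $g$ be a real function with all derivatives in $L^2(\mathbb R)$, scaled so that $\|g\|=\|g'\|=1$. The ratios $a_j=\|g^{(j)}\|/\|g^{(j-1)}\|$ are nondecreasing, by Plancherel's theorem and the Cauchy–Schwarz inequality. We call $g$ *regular* if these ratios are admissible and $|\hat g|$ is nonincreasing on $(0,\infty)$.

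Throughout, $m$, $s$ and $k$ are positive integers.

## 3. Approximation and learning by OSGA

### 3.1. Approximation capability of OSGA

The upper bound holds for all targets and for a general smooth curve.

**Theorem 3.1.** *Let $(a_j)$ be admissible and $m\le La_m$. Let $\gamma\in C^\infty([0,L];H)$ satisfy $\|\gamma^{(j)}(t)\|\le M_j$ for $j\ge0$ and $\|\gamma(t)\|\ge e^{-m}$. Put $g_t=\gamma(t)/\|\gamma(t)\|$. Suppose that $T$ is $\delta$-dense with*
$$\delta\le\frac{m}{8e^2D^2(m+s)a_m}.\tag{3.1}$$
*There is $C$, depending only on $D$, such that for all $f\in H$ and $h\in\mathcal L_1$,*
$$\|r_k\|\le\|f-h\|+e^{-m}\|h\|_{\mathcal L_1}\qquad\text{whenever}\quad k\ge C\Big(1+\frac L{\Lambda(m,s)}\Big).$$

Our main result is that this count is sharp for every regular $g$ and every step-size.

**Theorem 3.2.** *Let $g$ be regular, $H=L^2(\mathbb R)$ and $g_t=g(\cdot-t)$. There are $c,C,L_0>0$, depending only on $g$, with the following property. If $L\ge L_0$, $2\log L\le m\le La_m$ and $s\ge1$, then there is $\delta>0$ such that every $\delta$-dense $T\subset[0,L]$ satisfies*
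$$c\Big(1+\frac L{\Lambda(m,s)}\Big)\le K_s(m,T)\le C\Big(1+\frac L{\Lambda(m,s)}\Big).$$
*Moreover, some $f\in A_1(T)$ has distance greater than $e^{-m}$ from the span of any set of at most $cLa_m$ translates of $g$.*

For $s\le m$ we have $s/(Da_m)\le\Lambda(m,s)\le s/a_m\le L$. This gives the first part of the following corollary, and letting $s\to\infty$ gives the second.

**Corollary 3.3.** *In the setting of Theorem 3.2:*

*(i) If $s\le m$, then $sK_s(m,T)\asymp La_m$. So OSGA has the full $s$-fold speed-up, and its number of atoms is of optimal order among all methods.*

*(ii) If the Carleman series $\sum_j\|g^{(j-1)}\|/\|g^{(j)}\|$ diverges, then $K_s(m,T)\le2C$ for all large $s$. If it converges, then $K_s(m,T)\ge c'L$ for every $s$, where $c'>0$ depends only on $g$.*

The dichotomy in (ii) is the Denjoy–Carleman criterion for quasi-analyticity.

### 3.2. The Gaussian dictionary

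For $g(x)=(2/\pi)^{d/4}e^{-|x|^2}$ in $L^2(\mathbb R^d)$ we have $\langle g_t,g_u\rangle=e^{-|t-u|^2/2}$. If $d=1$, then $a_j=\sqrt{2j-1}$. In this case the mesh can be made explicit and the error shows a cut-off.

**Theorem 3.4.** *Let $d=1$. There are absolute constants $c,C,L_0>0$ such that, if $L\ge L_0$, $\log L\le s\le L^2$ and $T\subset[0,L]$ is $(2sL)^{-1}$-dense, then*
$$\frac1{5\sqrt k}\le E_k^s(T)\le\frac1{\sqrt k}\quad\text{for }k\le\frac{cL}{\sqrt s},\qquad E_k^s(T)\le e^{-s}\quad\text{for }k\ge\frac{CL}{\sqrt s}.$$

In higher dimensions, density of the centres no longer guarantees any gain from $s$ during the first $c_dL^d$ iterations.

**Theorem 3.5.** *For $d\ge2$ there is $c_d>0$ such that, for all $s\ge1$, $\delta>0$ and $k\le c_dL^d$, some $\delta$-dense $T\subset[0,L]^d$ satisfies $E_k^s(T)\ge1/(6\sqrt k)$.*

### 3.3. OSGA learning

Let $(x_i,y_i)_{i=1}^n$ be independent samples from a distribution $\rho$ on $[0,L]\times[-B,B]$, where $n\ge3$, $B\ge1$ and $L$ is an integer. Write $f_\rho$ for the regression function, $\rho_X$ for the marginal, $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, and $\|\cdot\|_n$ for the empirical norm.

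Put $\varphi_t(x)=e^{-(x-t)^2}$. Run $k$ iterations of OSGA on the data $y$ in the empirical norm, with atoms $\varphi_t/\|\varphi_t\|_n$ for $t\in T$. Let $\hat f$ be the resulting least squares estimator, truncated to $[-B,B]$.

**Theorem 3.6.** *There are absolute constants $c,C>0$ with the following property. Put $\mu=s+\log n$. Suppose that $\mu\le L^2$, that $T$ is $c\mu^{-1/2}$-dense, and that $\rho_X([j-1,j])\ge2(\log n)/n$ for $j=1,\dots,L$. If $k=\lceil CL\sqrt\mu/s\rceil$, then for every $h=\int_{[0,L]}\varphi_t\,d\nu(t)$,*
$$\mathbb E\|\hat f-f_\rho\|_\rho^2\le2\|h-f_\rho\|_\rho^2+\frac{4B|\nu|}n+C_B\frac{L\sqrt{s+\log n}\,\log(n\,\#T)}n,$$
*where $C_B$ depends only on $B$.*

For $s\le\log n$, the bound keeps the order it has at $s=1$, while the number of iterations is divided by $s$.

## 4. Examples

If $|\hat g(\xi)|^2$ is proportional to $e^{-|\xi/b|^\alpha}$, then $M_j^2$ is proportional to $b^{2j}\Gamma((2j+1)/\alpha)$. Hence $a_j\asymp j^{1/\alpha}$ and $g$ is regular. The sinc function is also regular, with $a_j\asymp1$.

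As long as $\Lambda(m,s)\le L$, Theorem 3.2 gives the speed-up $K_1/K_s\asymp a_m\Lambda(m,s)$. This is of order $s$ for $s\le m$. For $s\ge m$ we obtain the following table.

| Atom, up to scaling | Order of $a_j$ | Order of speed-up |
|---|---|---|
| $\sin x/x$ | $1$ | $s$ |
| $\alpha>1$ | $j^{1/\alpha}$ | $m^{1/\alpha}s^{1-1/\alpha}$ |
| $e^{-x^2}$ ($\alpha=2$) | $\sqrt j$ | $\sqrt{ms}$ |
| $1/(1+x^2)$ ($\alpha=1$) | $j$ | $m\log(1+s/m)$ |
| $0<\alpha<1$ | $j^{1/\alpha}$ | $m$ |

The Fourier transform turns the first row into a trigonometric dictionary with densely spaced frequencies. So trigonometric atoms tolerate large steps better than Gaussians, as observed in [6], even when both dictionaries have coherence close to one.

## 5. Proofs

Theorem 3.1 rests on two lemmas. In both, $F$ is a real smooth function on $[0,L]$ with $|F^{(j)}|\le M_j$ for all $j\ge0$. The first is a form of Bang's theorem [1,12], and we include a proof by his method.

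**Lemma 5.1.** *Let $N>p$. If $F$ has $2N$ distinct zeros in a closed interval $I$ with $|I|\le\Lambda(p,N-p)/(2e)$, then $|F|\le e^{-p}$ on $I$.*

**Proof.** Fix $x\in I$. By symmetry, assume that $N$ zeros lie in $I\cap[x,\infty)$. Rolle's theorem gives $x\le x_0\le\dots\le x_{N-1}$ in $I$ with $F^{(j)}(x_j)=0$. Let $x_N$ be the right endpoint of $I$.

For $0\le j\le N$, define $\phi_j=F^{(j)}/(e^jM_j)$ on $[x,x_j]$ and $\phi_j=0$ on $(x_j,\infty)$. Then $|\phi_j|\le e^{-j}$. For $j<N$, the function $\phi_j$ is Lipschitz and $|\phi_j'|\le ea_{j+1}|\phi_{j+1}|$ almost everywhere. For $p\le q\le N$ put
$$y_q=x+\frac1{2e}\sum_{j=p+1}^q\frac1{a_j},\qquad b_q=\max_j\sup_{y\ge y_q}|\phi_j(y)|.$$
Since $y_N\ge x_N$, we have $b_N\le e^{-N}$.

Suppose that $q>p$ and $b_q\le e^{-q}$. For $j\ge q$ we have $|\phi_j|\le e^{-q}$ everywhere. For $j<q$, integration gives $|\phi_j|\le e^{-q}+b_{q-1}/2$ on $[y_{q-1},y_q]$. Thus $b_{q-1}\le2e^{-q}\le e^{1-q}$. By downward induction, $|F(x)|\le b_p\le e^{-p}$. ∎

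**Lemma 5.2.** *Assume $m\le La_m$ and (3.1). If $|F|>e^{-13m}$ at fewer than $s$ points of $T$, then $|F|\le e^{-2m}$ on $[0,L]$.*

**Proof.** Put $n=3m$ and $\ell=n/(e^2a_n)\le L$. Split any subinterval of length $\ell$ into $4n$ equal half-open cells. Each has length at least $1/(4e^2D^2a_m)\ge2\delta(1+s/m)$, so it contains more than $s/m$ points of $T$. Therefore fewer than $m$ cells contain only exceptional points of $T$.

From the odd-numbered cells we can thus choose $x_1,\dots,x_n$ with $|F(x_i)|\le e^{-13m}$ and $|x_i-x_j|\ge|i-j|\ell/(4n)$. On the whole subinterval, Lagrange's formula gives
$$|F|\le e^{-13m}\sum_{i=1}^n\frac{(4n)^{n-1}}{(i-1)!(n-i)!}+\frac{M_n\ell^n}{n!}\le(8e)^{3m}e^{-13m}+e^{-3m}\le e^{-2m}.\qquad∎$$

**Proof of Theorem 3.1.** We may assume that no residual vanishes. At step $k$ put $F(t)=\langle r_{k-1},\gamma(t)\rangle/\|r_{k-1}\|$. Then $|F^{(j)}|\le M_j$, and $F$ vanishes at all previously selected points. The normalized correlation $G=F/\|\gamma\|$ satisfies $|F|\le|G|\le e^m|F|$. Set $p=14m$, and call the step *full* if $|F|>e^{-p}$ on $S_k$.

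If step $k$ is not full, then $|G|\le e^{-13m}$ at some point of $S_k$, and hence on $T\setminus S_k$. Lemma 5.2 then gives $|G|\le e^{-m}$ on $[0,L]$. Consequently
$$\|r_{k-1}\|=\frac{\langle r_{k-1},f-h\rangle+\langle r_{k-1},h\rangle}{\|r_{k-1}\|}\le\|f-h\|+e^{-m}\|h\|_{\mathcal L_1}.$$
Residual norms do not increase, so it remains to bound $k$ when steps $1,\dots,k$ are all full.

Put $s'=\max(s,p)$ and $N=p+s'$. Cover $[0,L]$ by at most $1+2eL/\Lambda(p,s')$ closed subintervals of length at most $\Lambda(p,s')/(2e)$. A full step selects $s$ new points. By Lemma 5.1, none lies in an interval that already holds $2N$ selected points. Each interval therefore receives at most $2N+s\le5s'$ points, and
$$ks\le5s'\big(1+2eL/\Lambda(p,s')\big).$$
If $s\ge p$, the claim follows from (2.2). If $s<p$, then $\Lambda(p,p)\ge p/a_{2p}$ gives $ks\le5p+10eLa_{2p}\le CLa_m$. Since $\Lambda(m,s)\le s/a_m$, we get $k\le CL/\Lambda(m,s)$. ∎

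For Theorem 3.2 we need three more lemmas. In them $g$ is regular, and constants depend only on $g$. Put $Q=De^\beta$. From (2.2), $a_1=1$ and $n^n\le e^nn!$, we get
$$a_n\le Q^n,\qquad a_n^n\le Q^nM_n,\qquad\prod_{j\le n}a_{\max(j,q)}\le Q^qM_n.\tag{5.1}$$

**Lemma 5.3.** *There are $c_0\in(0,1)$ and $C_0$ with the following property. If a real smooth $F$ satisfies $\|F^{(n)}\|_{L^2(\mathbb R)}\le Ac_0^nM_n$ for all $n\ge0$, then $F(t)=\langle u,g_t\rangle$ for some $u$ with $\|u\|\le C_0A$.*

**Proof.** Use the unitary Fourier transform. For $n\ge1$ put $w=|\hat g|^2$, $b_n=a_n/(2Q)$ and $R=2a_{n+1}\le2Da_n$. Splitting $M_n^2=\int\xi^{2n}w$ at $|\xi|=b_n$ and $|\xi|=R$ gives
$$M_n^2\le b_n^{2n}+2R^{2n+1}w(b_n)+M_{n+1}^2/R^2\le\tfrac12M_n^2+2R^{2n+1}w(b_n).$$
By (5.1) and monotonicity, $w\ge C_1^{-n}$ almost everywhere on $[-b_n,b_n]$, for some $C_1\ge1$.

Choose $c_0=(2Q\sqrt{2C_1})^{-1}$. Since $M_n\le a_n^n$,
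$$\int_{|\xi|>b_n}|\hat F|^2\le b_n^{-2n}A^2c_0^{2n}M_n^2\le A^2(2C_1)^{-n}.$$
Thus $\hat F$ vanishes almost everywhere outside $\bigcup_n[-b_n,b_n]$. Summing over $|\xi|\le b_1$ and the sets $b_n<|\xi|\le b_{n+1}$ gives $\int|\hat F|^2/w\le2C_1A^2$. Take $\hat u=\hat F/(\sqrt{2\pi}\,\overline{\hat g})$ on the union and $\hat u=0$ elsewhere. ∎

Define
$$f_*=\frac1L\int_0^Lg_t\,dt,\qquad J^s(t_1,\dots,t_k)=\operatorname{span}\{\partial_t^ig_{t_j}:0\le i<s,\ 1\le j\le k\}.$$

**Lemma 5.4.** *Let $L\ge2$ and $q\ge1$. Let $\Psi:\mathbb R\to[0,1]$ be smooth, with $\Psi(x_0)=1$ for some $x_0\in[0,L]$ and*
$$\|\Psi^{(n)}\|_\infty\le(c_0/2)^n\prod_{j\le n}a_{\max(j,q)}\qquad(n\ge1).\tag{5.2}$$
*If $\Psi$ has zeros of order at least $s$ at $t_1,\dots,t_k$, then $\operatorname{dist}(f_*,J^s(t_1,\dots,t_k))\ge c_1Q^{-2q}/L$.*

**Proof.** Put $W(x)=(\sin(\theta x)/(\theta x))^2$ with $\theta=c_0/4$. Its spectrum lies in $[-c_0/2,c_0/2]$, so $\|W^{(n)}\|\le(c_0/2)^n\|W\|$. By the Leibniz rule and (5.1), $F=\Psi\,W(\cdot-x_0)$ satisfies Lemma 5.3 with $A=Q^q\|W\|$. The resulting $u$ is orthogonal to $J^s(t_1,\dots,t_k)$.

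Now $F\ge0$. Also $|\Psi'|\le a_q/2$, so $F\ge1/4$ within distance $1/a_q$ of $x_0$. Hence $\langle u,f_*\rangle=L^{-1}\int_0^LF\ge1/(4La_q)$. Divide by $\|u\|$ and use $a_q\le Q^q$. ∎

**Lemma 5.5.** *There are $c_2,L_0>0$ such that, for $L\ge L_0$, $m\ge2\log L$, $k\le c_2L/\Lambda(m,s)$ and all real $t_1,\dots,t_k$,*
$$\operatorname{dist}(f_*,J^s(t_1,\dots,t_k))\ge4e^{-m}.$$

**Proof.** Put $q=\lfloor m/(8\log Q)\rfloor$. For large $L_0$ we have $q\ge1$, $m/q\le16\log Q$ and $c_1Q^{-2q}/L\ge c_1e^{-3m/4}\ge4e^{-m}$. So it suffices to construct $\Psi$ as in Lemma 5.4. Let
$$P(x)=\kappa\prod_{i=1}^k\sin^2\frac{\pi(x-t_i)}L,$$
with $\kappa$ chosen so that $\max P=1$. By periodicity, the maximum is attained in $[0,L]$. Bernstein's inequality gives $|P^{(n)}|\le\sigma^n$, where $\sigma=2\pi k/L$.

We raise the order of the zeros by composing $P$ with a polynomial. Put $\omega_j=4\Lambda(q,s)a_{q+j}$ for $j\ge1$. This sequence is nondecreasing and $\sum_{j\le s}1/\omega_j=1/4$. Hence $\sum_{j\le2s}1/\omega_j\le1/2$, and $\omega_j\ge j$ for $j\le2s$.

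Let $\Theta$ be the distribution function of $\frac12+\sum_{j\le2s}U_j/\omega_j$, where the $U_j$ are independent and uniform on $[0,1]$. Then $\Theta(1/2)=0$ and $\Theta(1)=1$. The density of $U_j/\omega_j$ has supremum $\omega_j$ and total variation $2\omega_j$. Therefore
$$\|\Theta^{(j)}\|_\infty\le2^j\omega_1\cdots\omega_j\qquad(1\le j\le2s),$$
where the last derivative is understood weakly. Let
$$\Phi(y)=\sum_{i=s+1}^{2s}\Theta\Big(\frac i{2s}\Big)\binom{2s}iy^i(1-y)^{2s-i}$$
be the Bernstein polynomial of $\Theta$. It maps $[0,1]$ into itself, is divisible by $y^s$, and has $\Phi(1)=1$. On $[0,1]$, its $j$-th derivative is $(2s)!/(2s-j)!$ times an average of $j$-th differences of $\Theta$ with step $1/(2s)$. Thus $|\Phi^{(j)}|\le\|\Theta^{(j)}\|_\infty$ for $j\le2s$, while $\Phi^{(j)}=0$ for $j>2s$.

Set $\Psi=\Phi\circ P$. It has the required range and zeros. An $n$-element set has at most $\binom njj^{n-j}$ partitions into $j$ blocks, and $j^{n-j}\le\omega_{j+1}\cdots\omega_n$ for $j\le\min(n,2s)$. Faà di Bruno's formula therefore gives
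$$|\Psi^{(n)}|\le\sigma^n\omega_1\cdots\omega_n\sum_j\binom nj2^j\le\big(12D\sigma\Lambda(q,s)\big)^n\prod_{j\le n}a_{\max(j,q)}.$$
By (2.2), this implies (5.2) if $c_2$ is small enough. ∎

**Proof of Theorem 3.2.** The upper bound is Theorem 3.1. Since $\|g_t-g_u\|\le|t-u|$, moving the mass of a measure with $|\nu|\le1$ to the nearest points of $T$ changes $\int g_t\,d\nu$ by at most $\delta$. The last assertion thus follows from Lemma 5.5 with $s=1$, once $\delta\le e^{-m}$.

For the lower bound, put $k=\lfloor c_2L/\Lambda(m,s)\rfloor$. We may assume $k\ge1$. It suffices to show $E_k^s(T)>e^{-m}$ for all sufficiently dense $T$. We construct a target for which each block collapses to one point.

*Step 1: density.* Let $X=\operatorname{span}\{g_t:0\le t\le L\}$ and $F_u(t)=\langle u,g_t\rangle$. We claim that $\{F_u:u\in X\}$ is dense in $C^{s+1}[0,L]$.

A continuous functional $\lambda$ on this space defines a compactly supported distribution, and $\lambda(F_u)=\langle u,\lambda*g\rangle$ with $\lambda*g\in\overline X$. If $\lambda$ annihilates every $F_u$ with $u\in X$, then $\lambda*g=0$, so $\hat\lambda\hat g=0$. Since $\hat\lambda$ is entire, $\lambda=0$. This proves the claim.

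As with any dense subspace, the approximation can also preserve finitely many continuous linear functionals. The same Fourier argument shows that derivatives of translates at distinct points are linearly independent.

*Step 2: a target with unique peaks.* We construct $f$ and distinct $t_1,\dots,t_k\in[0,L]$. Write $J_0=\{0\}$, $J_i=J^s(t_1,\dots,t_i)$ and $G_i(t)=\langle f-P_{J_{i-1}}f,g_t\rangle$. We require that, for some $\eta>0$ and all $i$,
$$\|f-\tfrac12f_*\|_{\mathcal L_1}<\tfrac12e^{-m},\qquad|G_i(t)|\le|G_i(t_i)|-\eta(t-t_i)^2\quad(0\le t\le L).\tag{5.3}$$
The first condition gives $\|f\|_{\mathcal L_1}<1$ and, by Lemma 5.5, $\operatorname{dist}(f,J_i)>e^{-m}$ for $i\le k$.

Start with $f=f_*/2$, and suppose that (5.3) holds for $i<j$. The function $G_j$ is not identically zero on $[0,L]$, because $\operatorname{dist}(f,J_{j-1})^2\le\max|G_j|$. Let $t_j$ maximize $|G_j|$. It differs from the earlier points, at which $G_j$ vanishes.

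Take a smooth $\chi$ with values in $[0,1]$, equal to 1 near $t_j$ and to 0 near the earlier points. Put $U(t)=\chi(t)(1-(t-t_j)^2/L^2)$. By Step 1, there is $u\in X$ such that $|(F_u-U)''|\le L^{-2}$ and $F_u-U$ vanishes with its first $s$ derivatives at $t_1,\dots,t_j$. Then $u\perp J_{j-1}$, and
$$F_u(t_j)=1,\qquad|F_u(t)|\le1-\frac{(t-t_j)^2}{2L^2},\qquad F_u(t)=O((t-t_i)^2)\quad(i<j).$$
Add $\theta u$ to $f$, where $\theta\ne0$ is small and has the sign of $G_j(t_j)$. This adds $\theta F_u$ to each $G_i$ with $i\le j$. Hence (5.3) holds for $i\le j$ with a smaller $\eta$.

*Step 3: finite dictionaries.* Let $T_\nu$ be any $\delta_\nu$-dense sets with $\delta_\nu\to0$. Choose $f_\nu\in A_1(T_\nu)$ with $f_\nu\to f$, and run OSGA on $f_\nu$. We show by induction that $P_{V_j}\to P_{J_j}$ in norm.

If this holds for $j-1$, the correlation functions at step $j$ converge uniformly to $G_j$. The maximum of $|G_j|$ is attained only at $t_j$, and each neighbourhood of $t_j$ eventually contains $s$ points of $T_\nu$. Thus all points of $S_j$ tend to $t_j$. The divided differences of $t\mapsto g_t$ at these points tend to $\partial_t^ig_{t_j}/i!$ for $0\le i<s$. So a basis of $V_j$ converges to a basis of $J_j$, which completes the induction.

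It follows that $\|r_k\|\to\operatorname{dist}(f,J_k)>e^{-m}$. Since the sequence $T_\nu$ was arbitrary, the required $\delta$ exists. ∎

**Proof of Theorem 3.4.** The upper bounds follow from (2.1) and from Theorem 3.1 with $m=s$, since $\Lambda(s,s)\ge\sqrt s/2$.

For the lower bound we use the Turán–Nazarov inequality [11]. It states that, for $p(x)=\sum_{i=1}^Nc_ie^{\lambda_ix}$, an interval $I$ and a set $Z\subset I$ of positive measure,
$$\sup_I|p|\le e^{|I|\max|\operatorname{Re}\lambda_i|}\,(A|I|/|Z|)^{N-1}\sup_Z|p|,$$
where $A\ge1$ is absolute.

Let $v=e^{-x^2}p(x)$ be a unit-norm combination of at most $s+1$ Gaussians centred in $[-1,1]$. The set $Z=\{x\in[0,\sqrt s]:|v(x)|\le2\}$ has measure at least $\sqrt s/2$. Taking $I=[-|x|,|x|]$ gives
$$|v(x)|\le2e^{-x^2+4|x|+s}(4A|x|/\sqrt s)^s\le e^{-x^2/2}\qquad(|x|\ge A_1\sqrt s),$$
with an absolute $A_1\ge5$. Put $R=2A_1\sqrt s$, and take two such functions translated to positions at least $R$ apart. Splitting their inner product at the midpoint gives
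$$|\langle v,v'\rangle|\le e^{-R^2/8}\le L^{-10}.\tag{5.4}$$

Let $n=3k$. If $c$ is small, then $n\le L/10$ and $T\cap[1,L-1]$ contains $R$-separated points $\tau_1,\dots,\tau_n$. Put
$$I_i=[\tau_i-1,\tau_i+1],\qquad c_i=\frac{2n-i}{2n^2},\qquad f_j=\sum_{i\ge j}c_ig_{\tau_i}.$$
Run OSGA on $f_1\in A_1(T)$. We claim that $S_i\subset I_i$ and $\operatorname{dist}(g_{\tau_i},V_i)\le L^{-3}$ for $i\le k$.

Assume this for $i<j$, and let $Y$ be spanned by the $g_t$ with $t\in S_i\cup\{\tau_i\}$ and $i<j$. By (5.4), a sum of elements $v_i$ from these groups satisfies $\|\sum v_i\|^2\ge\frac12\sum\|v_i\|^2$. Hence $\|P_Yg_t\|\le\sqrt{2n}\,L^{-10}\le L^{-9}$ for $t\in I_i$ with $i\ge j$. Since $V_{j-1}\subset Y$,
$$r_{j-1}=f_j+z,\qquad z\in Y,\qquad\|z\|\le2L^{-3}.\tag{5.5}$$
For $t\in I_j$ it follows that
$$\big|\langle r_{j-1},g_t\rangle-c_je^{-(t-\tau_j)^2/2}\big|\le L^{-9}.\tag{5.6}$$
For $t\notin I_j$, every $\tau_i$ except the nearest is at distance at least $R/2$. Thus
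$$|\langle r_{j-1},g_t\rangle|\le\max(c_je^{-1/2},c_{j+1})+3L^{-3}\le c_j-\frac1{2n^2}+3L^{-3}\le c_j-2L^{-2}.$$

At least $s$ points of $T$ lie within $1/L$ of $\tau_j$, and by (5.6) their correlations are at least $c_j-L^{-2}$. So $S_j\subset I_j$. The best point $t\in S_j$ correlates at least as well as $\tau_j$, so (5.6) also gives $\|g_t-g_{\tau_j}\|^2\le4L^{-9}/c_j\le L^{-6}$. This proves the claim.

Gaussians have positive inner products. Hence (5.5) with $j=k+1$ yields $\|r_k\|\ge\sqrt{2k}/(6k)-2L^{-3}\ge1/(5\sqrt k)$. ∎

**Proof of Theorem 3.5.** We represent the atoms as rank-one operators. Identify $\mathbb R^d$ with a real subspace of $\mathbb C^{\lceil d/2\rceil}$ containing the first complex axis $\mathbb Ce_1$. Consider the coherent states
$$\kappa_z=e^{-|z|^2/4}\psi(z),\qquad\psi(z)=\big(z^\alpha/\sqrt{2^{|\alpha|}\alpha!}\big)_\alpha\in\ell^2.$$
They satisfy $|\langle\kappa_z,\kappa_{z'}\rangle|^2=\langle g_z,g_{z'}\rangle$. So $g_z\mapsto\kappa_z\kappa_z^*$ extends to a complex-linear isometry into the Hilbert–Schmidt operators.

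Let $\partial,\bar\partial$ be the Wirtinger derivatives in $z_1$. As $\psi$ is holomorphic, the isometry maps $\partial^lg_z$ to an operator of the form $x\psi(z)^*$, and $\bar\partial^lg_z$ to one of the form $\psi(z)y^*$. Any combination of these derivatives at $k$ points therefore has rank at most $2k$.

If $c_d$ is small, the open cube contains points $\tau_1,\dots,\tau_{4k}$ of a lattice so sparse that the Gram matrix of the $\kappa_{\tau_i}$ has all eigenvalues at least $1/2$. The operator corresponding to $f_0=\frac1{4k}\sum g_{\tau_i}$ then has $4k$ eigenvalues of size at least $1/(8k)$. By the Eckart–Young theorem, its distance from the operators of rank at most $2k$ is at least
$$\sqrt{2k}/(8k)>1/(6\sqrt k).\tag{5.7}$$

It remains to make OSGA use only these derivatives. Take a finite $\delta/2$-dense set $T_0$ in the open cube that contains the $\tau_i$. With $\zeta=e^{2\pi i/s}$, put
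$$T_\eta=\{t+\eta\zeta^je_1:t\in T_0,\ 0\le j<s\}.$$
For small $\eta$, this is a $\delta$-dense subset of the cube. Taylor expansion gives
$$\frac1s\sum_j\zeta^{-jl}g_{t+\eta\zeta^je_1}=\sum_{a-b\equiv l\ (\mathrm{mod}\ s)}\frac{\eta^{a+b}}{a!\,b!}\partial^a\bar\partial^bg_t.$$
Take leading terms, as in least interpolation [3]. The span of the polygon at $t$ then tends to the $s$-dimensional space $J(t)$ spanned by $g_t$, by $\partial^lg_t$ and $\bar\partial^lg_t$ for $1\le l<s/2$, and, for even $s$, by $(\partial^{s/2}+\bar\partial^{s/2})g_t$. Taking Fourier transforms shows that these spaces are linearly independent for distinct $t$. Write $J(S)=\sum_{t\in S}J(t)$.

Choose $f\in A_1(T_0)$ near $f_0$ such that
$$\langle f-P_{J(S)}f,\ g_t\pm g_{t'}\rangle\ne0$$
for all $S\subset T_0$, $t\in T_0\setminus S$ and $t'\in T_0\setminus\{t\}$. Since $g_t\pm g_{t'}\notin J(S)$, this excludes only finitely many hyperplanes of $\operatorname{span}\{g_t:t\in T_0\}$. For each $S\ne T_0$, the absolute correlation of $f-P_{J(S)}f$ now has a unique maximizer on $T_0$, which lies outside $S$.

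Replace each $g_t$ in $f$ by $g_{t+\eta e_1}$ to obtain a target in $A_1(T_\eta)$. By induction, for small $\eta$, each of the first $k$ blocks is a whole polygon. Hence $\|r_k\|\to\operatorname{dist}(f,J(S))$ as $\eta\to0$, for some $S$ with $\#S=k$. If $f$ is close enough to $f_0$, (5.7) finishes the proof. ∎

**Proof of Theorem 3.6.** For a standard normal $Z$ we have $e^{-x^2}=\mathbb Ee^{i\sqrt2Zx}$. Hence $|\partial_t^j\varphi_t|\le M_j$ with $a_j=2\sqrt j$.

The assumption on $\rho_X$ implies $L\le n$. So, with probability at least $1-Ln^{-2}\ge1-1/n$, every interval $[j-1,j]$ contains a sample. In that event $\|\varphi_t\|_n\ge1/(e\sqrt n)$ for all $t\in[0,L]$.

Theorem 3.1 then applies with $m=\lceil\mu\rceil$ and gives $\|r_k\|_n\le\|y-h\|_n+|\nu|/n$. We always have $\|y-\hat f\|_n\le\|r_k\|_n\le B$. Therefore
$$\mathbb E\big(\|y-\hat f\|_n^2-\|y-f_\rho\|_n^2\big)\le\|h-f_\rho\|_\rho^2+2B|\nu|/n+B^2/n.\tag{5.8}$$

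We finish as in [2]. Let $\mathcal F$ consist of the truncated combinations of at most $N=sk$ functions $\varphi_t$ with $t\in T$. Let $\mathcal N$ be its largest empirical $L^1$ covering number at radius $1/(40Bn)$. By [7, Theorems 9.4 and 9.5] and a union over supports, $\log\mathcal N\le C_BN\log(n\,\#T)$. By [7, Theorem 11.4], for $x>0$,
$$\mathbb P\Big\{\exists u\in\mathcal F:\|u-f_\rho\|_\rho^2-2\big(\|y-u\|_n^2-\|y-f_\rho\|_n^2\big)\ge x+\frac1n\Big\}\le14\mathcal Ne^{-nx/(2568B^4)}.$$
Integrate this tail, and use (5.8) and $N\le(C+1)L\sqrt\mu$. ∎

## 6. Concluding remarks

For fine dictionaries of regular translates on an interval, we have answered both questions of [6]. The property that replaces incoherence is the growth of the derivatives of the atom, measured by $\Lambda(m,s)$. For accuracy $\varepsilon$, a step-size of order $\log(1/\varepsilon)$ costs only a constant factor in atoms, and Theorem 3.2 gives the cost of every larger choice. Three limits of these results should be noted.

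**Remark 6.1.** The upper bound has the explicit mesh condition (3.1). For $s>m$ and general $g$, the mesh in the lower bound comes from a limiting argument. We have made it explicit only for the Gaussian.

**Remark 6.2.** The results concern exact projections. Clustered atoms are ill-conditioned, and we have not analysed rounding errors or regularized least squares.

**Remark 6.3.** Theorem 3.5 uses centres placed on small circles. It rules out an analogue of the Gaussian law for all dense sets in dimension $d\ge2$. The speed-up for multivariate uniform grids or random centres remains open.
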